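# A SHORT ROUTE TO THE LEARNABLE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Valiant showed that three classes of Boolean expressions can be learnt in polynomial time: bounded CNF expressions, monotone DNF expressions, and μ-expressions, in which no variable is repeated. We give a short, self-contained proof of all three results within his original bounds. The simplification lies mainly in the third and hardest. Earlier proofs assemble the unknown expression in stages. We show that the set of literals in each subexpression is given outright by one formula, $\{x,y\}^{\perp\perp}$, evaluated on a table of $O(t^2)$ oracle answers, where $t$ is the number of variables.

## 1. INTRODUCTION

A proof that a class of concepts is learnable has to explain why limited information determines a program. When the program is built in stages, the explanation must also describe the unfinished program and show that each stage preserves the description. That part of the work disappears if the program can be read directly from the information.

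The main result of Valiant's paper [12] is the learnability of three classes, stated there as Theorems A, B and C. The first two have simple deduction procedures and share a probabilistic estimate. The third, on μ-expressions, has much the longest proof. It involves three oracles, two equivalence relations, alternating phases that graft subtrees onto one another, and five claims, three of them established by a simultaneous induction.

The main contribution of this paper is a proof of Theorem C with the following properties.

(A) The deduction procedure is an explicit formula. Each subexpression is found independently of all the others.

(B) The formula is verified by checking two inclusions of sets. This check uses no induction, no invariant and no graph theory.

(C) Only one of the three oracles is consulted, $O(t^2)$ times in place of $O(t^3)$.

The idea is easily stated for products. Say that two literals of the expression *exclude* each other if no prime implicant contains both, and suppose that $x$ and $y$ do not. Then $w$ lies in the smallest subexpression containing $x$ and $y$ exactly when *whatever excludes both $x$ and $y$ also excludes $w$*. Sums obey the same rule with the complementary relation.

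We also prove Theorems A and B, with exactly the original numbers of calls. The procedures there, and the idea of counting their corrections, are Valiant's. We shorten the verification and the probabilistic estimate but claim no new idea for these two theorems.

The closest earlier work on Theorem C is that of Hellerstein and Karpinski [8], who showed that one of the three oracles suffices, using a characterization of read-once functions due to Karchmer et al. [9]. Other oracles are treated in [1]. The shortest earlier proof known to us comes from the theory begun by Gurvich [6] (see [5], and Section 4 of [4]) and has two steps. The first shows that two literals share a prime implicant just when their paths from the root part at a product. The second regards this relation as a graph and recovers the tree recursively, by splitting into connected components of the graph and its complement or by contracting twin vertices [3].

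We keep the first step, proved below as Claim 1, so property (C) is not new. We replace the second step by the identity in Claim 2. The double orthogonal is a classical closure operation, and the graphs in question have long been linked with orthogonality spaces [11]. We do not know of an earlier statement of this identity or of its use in learning.

For the probabilistic part, the usual modern argument is Occam's razor [2], and the general passage from mistake bounds to sample bounds is studied in [10]. A recent characterization of what is learnable in Valiant's model, in terms of numbers of examples and queries, is given in [7]. None of these results is assumed below.

## 2. THE LEARNING PROTOCOL

We follow [12]. There are $t\geq 1$ Boolean variables $p_1,\ldots,p_t$. A *vector* gives each of them the value 0, 1 or $*$ (undetermined), and is *total* if $*$ does not occur. An expression $f$ *accepts* a vector $v$, written $v\Rightarrow f$, if $f$ is true on every total vector that extends $v$. Between expressions, $g\Rightarrow f$ denotes implication.

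A *literal* is a variable or its negation. A *clause* is a sum of literals and a *monomial* is a product of literals. We identify a monomial with its set of literals, and with the vector that makes these true and determines nothing else. A *prime implicant* of $f$ is a monomial $m$ that is minimal subject to $m\Rightarrow f$.

If $f$ is *monotone*, that is, free of negations, then whether it accepts $v$ depends only on the set of variables that $v$ makes 1. Its prime implicants are therefore the minimal sets of variables whose truth makes $f$ true.

The learner obtains information about the unknown $f$ from three routines.

(i) EXAMPLES returns a vector drawn from a fixed but arbitrary distribution $D$ on the vectors that $f$ accepts. Different calls are independent.

(ii) ORACLE$(v)$ returns 1 if $v\Rightarrow f$, and 0 otherwise.

(iii) RP$(m)$, the oracle of *relevant possibility*, returns 1 if the monomial $m$ is contained in some prime implicant of $f$, and 0 otherwise.

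## 3. LEARNABILITY

The *error* of a hypothesis $g$ is the probability under $D$ of a vector that $g$ does not accept. A class of expressions is *learnable* if some procedure, given $h>1$, does the following for every $f$ in the class and every $D$.

(a) It runs in time polynomial in $h$, $t$ and the size parameters of $f$.

(b) With probability at least $1-h^{-1}$ it outputs a member $g$ of the class such that $g\Rightarrow f$ and the error of $g$ is at most $h^{-1}$.

As in [12], the procedure may use the size parameters to decide how many examples to draw. We write $\varepsilon=h^{-1}$ throughout.

## 4. A COMBINATORIAL BOUND

This section is needed only for Theorems A and B. Let $Q(n,S)$ be the probability of fewer than $S$ successes in $n$ independent trials, each succeeding with probability $\varepsilon$. Valiant's number $L(h,S)$ is the least $n$ with $Q(n,S)<\varepsilon$.

PROPOSITION: *If $S\geq1$ is an integer and $h>1$, then $L(h,S)\leq 2h(S+\log_e h)$.*

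Proof. We use the standard device of an exponential moment. Take $n=\lfloor 2h(S+\log_e h)\rfloor$, so that $\varepsilon n/2>S-1+\log_e h$. If $X$ counts the successes, Markov's inequality gives

$$Q(n,S)\leq 2^{S-1}\,\mathbb{E}\,2^{-X}=2^{S-1}(1-\varepsilon/2)^n\leq e^{S-1-\varepsilon n/2}<\varepsilon. \qquad\square$$

The procedures of the next two sections have a common form. Each holds a hypothesis $g$ and reads examples one at a time. An accepted example changes nothing. Any other example $v$ causes a *repair*: $g$ is replaced by some $g'$, determined by $g$ and $v$, with $g\Rightarrow g'$.

LEMMA: *If no sequence of vectors accepted by $f$ causes more than $S$ repairs, then the error after $n$ examples exceeds $\varepsilon$ with probability at most $Q(n,S)$.*

Proof. We use induction on $n$, for all $S\geq 0$ and all initial hypotheses. Let $a$ be the initial error. If $a\leq\varepsilon$ we are done, since the error never grows. Otherwise a repair is possible, so $S\geq1$, and the case $n=0$ holds because $Q(0,S)=1$.

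For $n\geq1$ the first example causes a repair with probability $a$. The probability in question is thus at most

$$a\,Q(n-1,S-1)+(1-a)\,Q(n-1,S).$$

Since $Q(n-1,S-1)\leq Q(n-1,S)$, lowering $a$ to $\varepsilon$ cannot decrease this quantity. At $a=\varepsilon$ it equals $Q(n,S)$. □

To learn from $L(h,S)$ examples it is therefore enough to maintain $g\Rightarrow f$ with at most $S$ repairs.

## 5. BOUNDED CNF EXPRESSIONS

A *$k$-CNF expression* is a product of clauses having at most $k$ literals each.

THEOREM A: *For each fixed $k\geq 1$, the $k$-CNF expressions can be learnt from $L(h,(2t)^{k+1})$ calls of EXAMPLES, without any oracle.*

Proof. Start with $g$ equal to the product of all clauses of between 1 and $k$ literals. There are at most $2t+\cdots+(2t)^k<(2t)^{k+1}$ of them. Repeat the following the stated number of times.

```
begin  v := EXAMPLES;
       delete from g every clause that does not accept v
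end
```

A product accepts $v$ just when all its clauses do. Hence every clause of $f$ survives, and $g\Rightarrow f$ throughout. Each repair deletes a clause, so the Lemma applies with $S=(2t)^{k+1}$.

A clause accepts $v$ just when it contains a literal made true by $v$, or contains a variable together with its negation. This test is easy, so by the Proposition the time is polynomial. □

## 6. DNF EXPRESSIONS

A *DNF expression* is a sum of monomials. Its *degree* is the largest number of terms in an irredundant sum of prime implicants equivalent to it. In the monotone case this is the number of all its prime implicants. None can be omitted, since each is the only one that is true when precisely its own variables are 1.

THEOREM B: *The monotone DNF expressions of degree $d$ can be learnt from $L(h,d)$ calls of EXAMPLES and at most $dt$ calls of ORACLE.*

Proof. Start with $g=0$ and repeat the following $L(h,d)$ times.

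```
begin  v := EXAMPLES;
       m := the set of variables that are 1 in v;
       if no monomial of g is contained in m then
       begin  for each p in m do
                  if ORACLE(m − {p}) = 1 then m := m − {p};
              g := g + m
       end
end
```

By monotonicity the outer test says that $g$ does not accept $v$, and the initial $m$ implies $f$. The inner loop preserves $m\Rightarrow f$. The final $m$ is a prime implicant, since a variable that cannot be dropped from a set cannot be dropped from a subset. By the outer test it is not already in $g$.

Hence $g\Rightarrow f$ throughout, and there are at most $d$ repairs, each making at most $t$ calls of ORACLE. The Lemma applies with $S=d$, and by the Proposition the time is polynomial. □

## 7. μ-EXPRESSIONS

A *μ-expression* is built from literals by sums and products, with no variable used twice. We view it as a rooted tree whose leaves are the literals and whose nodes are the subexpressions. As in [12], nested sums and nested products are merged, so that the two operations alternate along each path and each internal node has at least two children. The order of the children is ignored.

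For distinct leaves $x,y$ let $[x,y]$ be the smallest subexpression containing both. Note that if $z$ lies outside a subexpression, then $[z,w]$ is the same for all leaves $w$ of that subexpression.

THEOREM C: *Every μ-expression $f$ can be deduced exactly, in polynomial time, from at most $2t+\binom t2$ calls of RP. No other oracle and no examples are needed.*

Proof. The first claim says what the oracle reveals, and the second turns this information into subexpressions.

Claim 1: A literal $x$ is a leaf of $f$ if and only if RP$(x)=1$. For distinct leaves $x,y$, the node $[x,y]$ is a product if and only if RP$(xy)=1$.

Proof. By renaming literals we may suppose that $f$ is monotone, so that the prime implicants are the minimal sets of leaves that make it true. The children of a node have disjoint sets of leaves, and none is made true by the empty set. So the minimal sets of a sum are those of its children, and the minimal sets of a product are the unions of one from each child.

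The prime implicants are therefore exactly the sets of leaves reached by descending from the root, entering one child of each sum encountered and all children of each product. Such a descent can reach any given leaf. It can reach both $x$ and $y$ just when their paths part at a product. □

Definition: Fix distinct leaves $x,y$. For leaves $z,w$ write

$$z\perp w\quad\text{if and only if}\quad z\neq w\ \text{ and }\ \mathrm{RP}(zw)\neq\mathrm{RP}(xy).$$

By Claim 1 this says that $[z,w]$ and $[x,y]$ carry opposite operations. For a set $A$ of leaves, $A^\perp$ is the set of leaves $w$ such that $z\perp w$ for every $z\in A$.

Claim 2: The set of leaves of $[x,y]$ is $\{x,y\}^{\perp\perp}$.

Proof. Put $u=[x,y]$ and $Z=\{x,y\}^\perp$.

(⊆) A leaf $z$ of $u$ cannot share a child of $u$ with both $x$ and $y$. So $[z,x]$ or $[z,y]$ is $u$, and $z\notin Z$. Every $z\in Z$ thus lies outside $u$. For each leaf $w$ of $u$ it follows that $[z,w]=[z,x]$, whence $z\perp w$. Therefore $w\in Z^\perp$.

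(⊇) Let $w$ be a leaf outside $u$. If $w\in Z$ then $w\notin Z^\perp$, because $w\perp w$ is false. Suppose then that $w\notin Z$. Since $[w,x]=[w,y]$, this means that $w\perp x$ is false. Now $u$ has a parent, and by alternation all leaves of the parent outside $u$ belong to $Z$. Let $z$ be one of them. As $w$ is not one of them, it lies outside the parent, and so $[w,z]=[w,x]$. Hence $w\perp z$ is false, and again $w\notin Z^\perp$. □

The deduction procedure simply evaluates this formula.

```
begin  V := the set of literals x with RP(x) = 1;
       tabulate RP(xy) for all pairs of distinct x, y in V;
       for each such pair list the set {x,y}⊥⊥,
           labelled × if RP(xy) = 1 and + otherwise;
       output the distinct listed sets and the singletons of V,
           ordered by inclusion
end
```

Every internal node is $[x,y]$ for leaves $x,y$ taken from two of its children. By the two claims, the output therefore consists of exactly the leaf sets of the nodes of $f$, each internal node having its correct operation. Ordered by inclusion, these sets form the tree of $f$.

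There are $2t$ calls on literals and at most $\binom t2$ on pairs. Each listed set takes $O(t^2)$ references to the table, so the time is polynomial. □

As an illustration take $f=(p_1p_2+p_3)p_4+p_5$. Four pairs already give its four internal nodes.

| $x,y$ | RP$(xy)$ | $\{x,y\}^\perp$ | $\{x,y\}^{\perp\perp}$ | subexpression |
|---|---|---|---|---|
| $p_1,p_2$ | 1 | $p_3,p_5$ | $p_1,p_2$ | $p_1p_2$ |
| $p_1,p_3$ | 0 | $p_4$ | $p_1,p_2,p_3$ | $p_1p_2+p_3$ |
| $p_1,p_4$ | 1 | $p_5$ | $p_1,\ldots,p_4$ | $(p_1p_2+p_3)p_4$ |
| $p_1,p_5$ | 0 | empty | $p_1,\ldots,p_5$ | $f$ |

## 8. REMARKS

Theorems A and B have the same bounds as in [12]. Theorem C implies the original statement, which allows $O(t^3)$ calls of three oracles, RP among them. We have not treated the supplementary Theorem B′ of [12], which concerns unrestricted DNF under a weakened definition of learning.

Compared with the proof through graphs, the saving lies entirely after Claim 1. That proof must identify the children of a node with connected components, of the graph or of its complement according to the operation. It then needs a routine for finding components and an induction over the recursive calls. Here the two inclusions of Claim 2 do all of this work. The earlier proof is itself short, so the gain is more in structure than in length. There is no gain in running time, since direct evaluation of all the sets takes $O(t^4)$ steps.

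The difference in structure can be made precise. By Claim 2, a leaf $w$ belongs to $[x,y]$ if and only if

$$\text{for every leaf } z:\qquad z\perp x\ \text{ and }\ z\perp y\quad\text{imply}\quad z\perp w .$$

This is a condition with a single quantifier on the table of answers. The leaf sets of all the subexpressions can therefore be computed from the table at once, by a circuit of polynomial size, unbounded fan-in and constant depth. Since the table depends only on the function computed by $f$, we also recover the classical fact that equivalent μ-expressions are identical up to the order of their arguments.
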